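# On the Rigidity of Implicit Bias: Time Warping and the Recovery of Initialization Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warping time does not change the solution that gradient flow selects, while changing the shape of the initialization can. We study the converse question: if two models select the same solution on every dataset, what must they have in common? For flows driven by an analytic metric tensor in dimension at least three, we give a complete answer. Either the flows are time warps of each other, or they share a local implicit regularizer and differ by one further, explicit, rank-one term. Datasets of two samples already force this dichotomy. We then determine how much of the initialization of a linear network is recorded in its implicit bias. In diagonal and wide two-layer networks, the shape can be changed without any effect on the bias. In full-rank networks of decreasing width, the bias on single samples determines the depth, the widths and all initial weights, up to rotations of the hidden layers.

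## 1 Introduction

An over-parameterized model, together with its initialization, defines a rule that assigns to each dataset the interpolator reached by gradient flow. This rule is the implicit bias of the model. A large literature computes it, usually by expressing the dynamics as mirror descent and reading off a regularizer $Q$ (Gunasekar et al., 2018; Woodworth et al., 2020; Amid & Warmuth, 2020).

Azulay et al. (2021) added two ideas to this program. The first is *time warping*: the metric tensor of the dynamics may be multiplied by a positive function without changing the bias. The second is *initialization shape*: the bias depends on the relative magnitudes of the layers, as well as on their overall scale.

Both ideas have been developed further. Li et al. (2022) related mirror flows to commuting parameterizations. Kunin et al. (2024) extended the warped analysis to negative imbalance and to wide and deep networks. Marcotte et al. (2025) studied when the predictor obeys closed dynamics, and Vega et al. (2026) proved well-posedness and convergence for time-warped mirror flows.

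These works go from the dynamics to the bias. We go in the opposite direction. **Is time warping the only way to change the dynamics without changing the bias? Can the shape of the initialization be recovered from the bias?** The difficulty is that the bias reports only endpoints, and all of them are reached from a single initialization. It reports neither trajectories nor hidden weights.

To our knowledge these questions have not been studied. The closest works are those of Rudoler et al. (2026), who estimate regularizers from trained models, and Ger & Barak (2026), who show that quantities invisible to the loss affect learning in low-rank recurrent networks. There is also a literature on recovering a *non-linear* network from the function it computes (Fefferman, 1994; Phuong & Lampert, 2020). That route is closed for a linear network, whose function consists of only $d$ numbers.

**Our Contributions:** We first find all the degrees of freedom of the bias, for analytic dynamics of the type considered by Azulay et al.

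- Two metric tensors with the same bias are proportional, unless both have the local form $g\nabla^2Q+h\nabla Q\nabla Q^\top$ for a common regularizer $Q$ (Theorem 1).
- For a generic metric, the endpoints reached from one initialization on two-sample datasets therefore determine all trajectories, from all initializations, up to time warping (Corollary 1). One sample does not suffice.

We then turn to networks, whose dynamics may depend on hidden weights.

- We classify the diagonal networks, and the two-layer fully connected networks of arbitrary widths, that share a bias (Proposition 1 and Theorem 2).
- A full-rank network of strictly decreasing width is determined by its bias, at any depth (Theorem 3).
- Almost every network of depth $L\ge3$ and constant width $L^2\le m<d$ shares its bias with exactly one other full-rank network of that architecture (Theorem 4).

Sections 4–6 state these results, and Section 7 interprets them in terms of shape and scale.

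## 2 Preliminaries and Setup

Let $X\in\mathbb R^{d\times N}$ hold the inputs and $y\in\mathbb R^N$ the labels. A model $f(x;\theta)=w(\theta)^\top x$ comes with a fixed initialization, and $\beta$ denotes its initial predictor. Gradient flow on $\mathcal L=\frac12\|r\|^2$, where $r=y-X^\top w$, gives
$$\dot w=K\,Xr,\qquad K=\frac{\partial w}{\partial\theta}\Big(\frac{\partial w}{\partial\theta}\Big)^{\!\top}. \tag{1}$$
We always assume that the kernel matrix $K$ is positive definite at initialization. A prime marks a second model and never denotes a derivative.

A **metric model** is a flow (1) with $K=H(w)^{-1}$, where $H$ is real analytic and positive definite on a connected open set $\Omega\ni\beta$.

A **fully connected network** has $w=(W_L\cdots W_1)^\top$, with $W_l\in\mathbb R^{m_l\times m_{l-1}}$, $m_0=d$ and $m_L=1$. Its kernel matrix is
$$K=\sum_{l=1}^L\|W_L\cdots W_{l+1}\|^2\,(W_{l-1}\cdots W_1)^\top(W_{l-1}\cdots W_1). \tag{2}$$
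It has *full rank* if every $W_l$ has rank $m_l$ at initialization. A *rotation* replaces each $W_l$ by $O_lW_lO_{l-1}^\top$, with $O_l$ orthogonal, $O_0=I$ and $O_L=1$. Rotations do not affect $w(t)$.

**Definition 1.** Two models *have the same bias* if they have the same $\beta$, and $\beta$ has an open neighborhood $U$ with the following property. On every dataset for which both predictors stay in $U$ and converge to interpolators in $U$, the two limits are equal. They have the same bias *on $N$ samples* if this is required only for datasets of at most $N$ samples.

This is weaker than equality of the limits on all datasets, so our uniqueness results also hold under that hypothesis.

## 3 Background: Changes That Preserve the Implicit Bias

Replacing $H$ by $gH$, with $g>0$, changes only the speed along each trajectory. This is the time warping of Azulay et al. (2021).

Networks have another invariance. It follows from the closed equations for Gram matrices used by Fukumizu (1998) and Braun et al. (2022).

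**Lemma 1 (shift).** *Replace two adjacent layers $A=W_l$ and $B=W_{l+1}$ at initialization by $A'$ and $B'$, where*
$$B'A'=BA,\qquad A'^\top A'=A^\top A+\lambda I,\qquad B'B'^\top=BB^\top-\lambda I$$
*for some $\lambda\in\mathbb R$. Then $w(t)$ is unchanged on every dataset.*

*Proof.* Let $\Pi=BA$ and $E=-\partial\mathcal L/\partial\Pi$. Both $E$ and the gradients of the other layers depend on $A,B$ only through $\Pi$. From $\dot A=B^\top E$ and $\dot B=EA^\top$ we get
$$\dot\Pi=BB^\top E+EA^\top A,\qquad \tfrac{d}{dt}A^\top A=E^\top\Pi+\Pi^\top E,\qquad \tfrac d{dt}BB^\top=E\Pi^\top+\Pi E^\top .$$
This closed system is invariant under the shift. ∎

### 3.1 What One Sample Reveals

Let $\gamma_x(t)$ be the predictor obtained when $Xr$ is replaced in the dynamics by a constant vector $x\ne0$. Then $x^\top\dot\gamma_x(0)>0$. Training on one sample $(x,y)$, with $y$ near $x^\top\beta$, moves along $\gamma_x$ and stops where $x^\top\gamma_x=y$.

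Two models with the same bias on one sample therefore have the **same curves**. This means that, for every $x\neq0$ and small $t$,
$$\gamma_x(t)=\gamma'_x(\tau_x(t)), \tag{3}$$
where $\tau_x$ is analytic, $\tau_x(0)=0$ and $\dot\tau_x(0)>0$. Differentiating (3) shows that every $x$ is an eigenvector of $K'^{-1}K$ at initialization. Hence there is a constant $\kappa>0$ with
$$K=\kappa K'\ \text{ at initialization},\qquad \dot\tau_x(0)=\kappa . \tag{4}$$
For a kernel method there is nothing more to learn. The results below extract the information in the non-linear part of the bias.

## 4 Diagonal Linear Networks

Consider $w=u_+\circ v_+-u_-\circ v_-$ with unbiased initialization, $u_+=u_-$ and $v_+=v_-$.

**Previous Results:** Azulay et al. (2021, Theorem 1 and Appendix A) show that $K=\operatorname{diag}\big(\sqrt{k_i+4w_i^2}\big)$, where
$$\sqrt{k_i}=4\alpha_i\frac{1+s_i^2}{1-s_i^2}.$$
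Here $\alpha_i=|u_{+,i}v_{+,i}|$ is the initial scale and $s_i=\frac{|v_{+,i}|-|u_{+,i}|}{|v_{+,i}|+|u_{+,i}|}$ is the initial shape.

**Our Results:** The vector $k$ is exactly what the bias records.

**Proposition 1.** *For $d\ge2$, two such networks have the same bias if and only if $k=k'$.*

*Proof.* If $k=k'$, the dynamics coincide. Conversely, $\gamma_x(t)_i=\frac12\sqrt{k_i}\sinh(2x_it)$, and (4) gives $\sqrt{k_i}=\kappa\sqrt{k_i'}$. For $x=(\frac12,1,0,\dots,0)$, equation (3) reads $\kappa\sinh t=\sinh\tau$ and $\kappa\sinh 2t=\sinh2\tau$. Dividing gives $\cosh t=\cosh\tau$, so $\kappa=1$. ∎

## 5 Rigidity up to Time Warping

Time warping is not the only freedom of a metric model. Suppose that $\nabla^2Q\succ0$ on a ball around $\beta$, that $\nabla Q(\beta)=0$, and that
$$H=g\,\nabla^2Q+h\,\nabla Q\nabla Q^\top \tag{5}$$
for functions $g>0$ and $h$. Let $q(t)$ be the component of $\nabla Q(w(t))$ orthogonal to the inputs. Then $H\dot w=Xr$ implies
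$$g\,\dot q+h\,(\nabla Q^\top\dot w)\,q=0,\qquad q(0)=0,$$
so $q\equiv0$. If the flow stays in the ball and converges there to an interpolator, that interpolator satisfies the KKT conditions for $Q$. It is therefore the unique minimizer of $Q$ among the interpolators in the ball, whatever $g$ and $h$ are.

Metrics (5) with constant $h/g$ appear in conformal mirror descent (Kainth et al., 2022). Here $h$ is an arbitrary function. Our first theorem says that there are no further freedoms.

**Theorem 1.** *Let $d\ge3$, and let $H,H'$ be metric models on $\Omega$ initialized at $\beta$. The following are equivalent.*

*(a) They have the same bias on two samples.*

*(b) They have the same bias.*

*(c) At least one of the following holds:*

- *(i) $H'=gH$ on all of $\Omega$, for a positive function $g$;*
- *(ii) near $\beta$ there is an analytic $Q$, with $\nabla Q(\beta)=0$ and $\nabla^2Q\succ0$, such that $H$ and $H'$ both have the form (5), each with its own analytic $g>0$ and $h$.*

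Appendix A contains the proof. The idea is to give the second sample a tiny weight, so that the flow fits the two samples in succession. The start of the second stage determines the metric up to a scalar factor and a rank-one term. If that term is non-zero, the continuation of the second stage forces an integrability condition, which produces $Q$.

Case (ii) is exceptional. The second term of (5) vanishes to second order at $\beta$, so (5) implies
$$\partial_kH_{ij}-\partial_jH_{ik}=\vartheta_kH_{ij}-\vartheta_jH_{ik}\quad\text{at }\beta,\ \text{for all }i,j,k, \tag{6}$$
with $\vartheta=\nabla\log g(\beta)$.

**Corollary 1.** *If $d\geq3$ and no vector $\vartheta$ satisfies (6), then the metric models on $\Omega$ with the same bias as $H$ are exactly its time warps.*

For $d\ge3$, condition (6) is a non-trivial linear restriction on the first derivatives of $H$. To see this, use coordinates in which $H(\beta)=I$ and take $i,j,k$ distinct. The corollary thus applies to generic metrics.

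As an example, add two balanced single neurons that read disjoint blocks of inputs, each of dimension at least two. Then $H$ is block diagonal. Taking $i=j$ in one block and $k$ in the other forces $\vartheta=0$. But Azulay et al. (2021, Appendix B.1) show that the left side of (6) does not vanish for a balanced neuron. Hence Corollary 1 applies to this model.

## 6 Fully Connected Linear Networks

In a general network, $K$ is not a function of $w$, and we need different arguments. At depth two, write $W_2=a^\top$, so that $K=\|a\|^2I+W_1^\top W_1$.

**Theorem 2.** *Let $d\ge2$. Two depth-two networks, of any widths, have the same bias if and only if $\beta=\beta'$ and one of the following holds at initialization:*

- *$K=K'$, that is, the networks differ by a shift as in Lemma 1;*
- *$\beta=0$, and both $K$ and $K'$ are multiples of $I$.*

*The same bias on one sample suffices for this conclusion.*

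The proof is in Appendix B. Our next result shows that narrowing networks hide nothing, however deep they are.

**Theorem 3.** *Consider two full-rank networks, possibly of different depths and widths, each satisfying $d>m_1>\dots>m_{L-1}$. If they have the same bias on one sample, then they have the same depth and widths, and their initial weights agree up to rotation.*

Appendix C proves this by removing one layer at a time. The hidden representation $W_1x$ moves at a speed proportional to $\|x\|^2$. Since $W_1$ has a null space, this speed can be varied while the initial value of $W_1x$ stays fixed. Continuing analytically to speed zero freezes the first layer and exposes the bias of the network above it.

For constant width, uniqueness fails in the smallest possible way.

**Theorem 4.** *Let $L\ge3$ and $m_1=\dots=m_{L-1}=m$, with $L^2\le m<d$. For Lebesgue-almost every initialization, there are exactly two full-rank networks of this architecture, up to rotation, that have its bias. One is the network itself, and the other is a shift of its last two layers. The same statement holds for the bias on one sample.*

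The proof, in Appendix D, uses only the first three derivatives of the learned predictor with respect to the label.

## 7 Recovering Initialization Shape and Scale

The table lists the initializations of a given architecture that share a bias. Fully connected networks are counted up to rotation, and the last three rows count full-rank networks.

| Architecture | Initializations with the same bias |
|---|---|
| Diagonal, unbiased | A curve of pairs $(\alpha_i,s_i)$ in each coordinate |
| Depth 2, $m>d$, generic | An interval of shifts |
| Depth 2, $m=d$, generic | Two (Theorem 2 and Lemma 5) |
| Depth $L\ge3$, constant width $L^2\le m<d$, generic | Two |
| Strictly decreasing widths, any depth | One |

For the second row, note that a shift can be realized at width $m_l$ exactly when
$$\begin{pmatrix}A^\top A+\lambda I&(BA)^\top\\ BA&BB^\top-\lambda I\end{pmatrix}$$
is positive semidefinite of rank at most $m_l$. At $\lambda=0$ this is the Gram matrix of $[A\ \ B^\top]$, which is generically positive definite when $m_l\ge m_{l-1}+m_{l+1}$. Any layer that wide allows weight to be moved between adjacent layers without affecting the predictor.

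Whether shape is an independent hyper-parameter therefore depends on the architecture. In diagonal networks, every change of shape is undone exactly by a change of scale. In narrowing networks, no change of scale can undo a change of shape. In particular, at every non-zero scale, the bias of a single neuron with $d\geq2$ determines both its scale and its shape.

## 8 Conclusion

For a generic metric model, the implicit bias contains the entire dynamics except for the clock. For narrowing linear networks, it contains the entire initialization except for rotations. An exact description of the bias of these models must therefore retain all of this information.

Our statements concern exact equality, and we prove no stability estimates. We also leave open the classification for deep networks whose hidden layers are at least as wide as the input, where shifts at different layers can be combined.

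# Appendices

## A Proof of Theorem 1

Translate so that $\beta=0$, and write $K=H^{-1}$. Clearly (b) implies (a).

Next, (c) implies (b). Case (ii) was treated in Section 5. In case (i), $g$ is bounded above and away from zero along a trajectory that converges in $\Omega$. The change of time then maps $[0,\infty)$ onto itself, so the limits agree.

It remains to prove that (a) implies (c). We use the following result.

**Theorem (Malgrange, 1976).** *Let $\varpi$ be a germ of a holomorphic 1-form at $0\in\mathbb C^d$. Suppose that $\varpi\wedge d\varpi=0$ and that the zero set of $\varpi$ has codimension at least 3. Then $\varpi=u\,dQ$ for holomorphic germs $u,Q$ with $u(0)\ne0$.*

### A.1 Two Lemmas

For orthonormal $x_1,x_2$, put $r_i(w)=y_i-x_i^\top w$ and
$$Z_1=Kx_1,\qquad Z_2=K\Big(x_2-\frac{x_1^\top Kx_2}{x_1^\top Kx_1}\,x_1\Big).$$
On a small ball, $K\succeq cI$ for some $c>0$. There $x_1^\top Z_1\ge c$, $x_1^\top Z_2=0$ and $x_2^\top Z_2\ge c$.

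For small $w$ and $y$, let $\pi_i(w)$ be the point with $r_i=0$ on the local $Z_i$-orbit of $w$. These maps are smooth, with bounds uniform in $x_1,x_2,y$. They satisfy $D\pi_i\,Z_i=0$ and $\|w-\pi_i(w)\|\le C|r_i(w)|$.

The first lemma is a separation of time scales, in the spirit of Tikhonov's theorem.

**Lemma 2.** *For each neighborhood $U$ of $0$ there is $\rho>0$, independent of $x_1,x_2$, with the following property. If $\|y\|<\rho$ and $\eta>0$ is small, the flow on the samples $(x_1,y_1)$ and $(\sqrt\eta\,x_2,\sqrt\eta\,y_2)$ stays in $U$. It converges to an interpolator $w_\eta\in U$, and*
$$w_\eta=\pi_2(\pi_1(0))+O(\sqrt\eta).$$

*Proof.* The flow is $\dot w=K(r_1x_1+\eta r_2x_2)$, which equals $\eta r_2Z_2$ plus a multiple of $Z_1$. While $w$ stays in a small closed ball inside $U$, set $z=\pi_1(w)$ and $e=r_2(z)$.

On the hyperplane $r_1=0$, the map $\pi_1$ is the identity and $Z_2$ is tangent. Hence
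$$\dot z=\eta\,r_2(w)\,D\pi_1(w)Z_2(w)=\eta\,e\,Z_2(z)+O(\eta|r_1|), \tag{7}$$
where $r_1=r_1(w)$. For almost every $t$, it follows that
$$\tfrac d{dt}|e|\le-c\eta|e|+C\eta|r_1|,\qquad \tfrac d{dt}|r_1|\le-c|r_1|+C\eta(|e|+|r_1|).$$
For small $\eta$, the function $\mathcal V=|e|+\sqrt\eta\,|r_1|$ therefore satisfies
$$\dot{\mathcal V}\le-\tfrac c2\big(\eta|e|+\sqrt\eta\,|r_1|\big)\le-\tfrac c2\eta\,\mathcal V .$$
Since $\mathcal V(0)\le C\|y\|$, we obtain $\int\eta|e|\,dt\le C\|y\|$ and $\int\eta|r_1|\,dt\le C\sqrt\eta\,\|y\|$.

By (7), the path of $z$ has length at most $C\|y\|$. Also $|r_1|\le\|y\|$, because the loss decreases. Thus $\|w\|\le C\|y\|$, and for small $\rho$ the flow never leaves the ball. Since $z$ converges and $\mathcal V\to0$, both $w$ and $z$ converge to an interpolator $w_\eta$.

Finally, (7) gives $\frac d{dt}\pi_2(z)=O(\eta|r_1|)$. Integrating, and using $\pi_2(w_\eta)=w_\eta$, proves the estimate. ∎

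**Lemma 3.** *Let $A,B$ be analytic positive definite matrix functions near $0\in\mathbb R^d$, with $d\geq2$. Let $p$ be an analytic vector field with $p(0)=0$ and $Dp(0)$ invertible. If $B\in\operatorname{span}(A,pp^\top)$ on a dense subset of a neighborhood of $0$, then $B=gA+hpp^\top$ near $0$, with $g>0$ and $h$ analytic.*

*Proof.* Linear dependence of $B$, $A$ and $pp^\top$ is an analytic condition, so it persists on a complex neighborhood of $0$. Away from $0$, the matrices $A$ and $pp^\top$ have ranks $d$ and $1$, so they are independent. The coefficients $g,h$ are thus unique and holomorphic on a punctured neighborhood, and real at real points. They extend across $0$ by Hartogs' theorem. Finally, $B(0)=g(0)A(0)$ gives $g(0)>0$. ∎

### A.2 The Metrics Agree up to a Factor and a Rank-One Term

Assume (a). Near $0$, the map $x\mapsto\gamma_x(1)$ is analytic, with derivative $K(0)$ at $0$. Let $p$ be its local inverse. Since $p(\gamma_x(t))=tx$,
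$$p(0)=0,\qquad Dp(0)=H(0),\qquad Dp\,Kp=p. \tag{8}$$
We work on a small ball on which $v^\top Dp\,v>0$ for all $v\ne0$.

Fix a small $w\ne0$. Take $x_1=p(w)/\|p(w)\|$ and $y_1=x_1^\top w$, so that $\pi_1(0)=w$. Agreement on one sample gives $\pi_1(0)=\pi_1'(0)$ for all small labels. Differentiating in the label shows that
$$K'p\parallel Kp\quad\text{at }w. \tag{9}$$

Now fix a non-zero $v\perp p(w)$. The space $V=\operatorname{span}(p(w),H(w)v)$ is a plane, because $v^\top Hv>0$. Complete $x_1$ to an orthonormal basis $x_1,x_2$ of $V$.

Apply Lemma 2 to both models, let $\eta\to0$, and vary $y_2$. This shows that the orbits of $Z_2$ and $Z_2'$ through $w$ coincide near $w$. Both $Z_2(w)$ and $v$ span the line $K(w)V\cap x_1^\perp$. We may therefore parameterize the common orbit as $\chi(t)$, with $\chi(0)=w$ and $\dot\chi(0)=v$. Along it,
$$H\dot\chi\in V,\qquad H'\dot\chi\in V,\qquad p(w)^\top\dot\chi=0. \tag{10}$$

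At $w$, the operator $KH'$ is self-adjoint for the inner product $H$. By (9), $Kp$ is one of its eigenvectors. It therefore preserves the $H$-orthogonal complement of $Kp$, which is $p^\perp$. By (10),
$$KH'v\in\operatorname{span}(Kp,v)\cap p^\perp=\mathbb Rv .$$
This holds for every $v\in p^\perp$, so $KH'$ is scalar on $p^\perp$. Hence $H'\in\operatorname{span}(H,pp^\top)$, and Lemma 3 gives
$$H'=gH+h\,pp^\top \tag{11}$$
near $0$, with $g>0$ and $h$ analytic.

If $h\equiv0$, then $H'=\frac1d\operatorname{tr}(KH')\,H$ near $0$. By analyticity this holds on all of $\Omega$, which is case (i).

### A.3 A Non-Zero Rank-One Term Forces a Regularizer

Otherwise $h\ne0$ on a dense open subset of a ball around $0$. Take $w\neq0$ in this subset, and take $v,V,\chi$ as above. Equations (10) and (11) give, for small $t$,
$$\big(p(\chi)^\top\dot\chi\big)\,p(\chi)\in V .$$
By the last identity in (10),
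$$p(\chi)^\top\dot\chi=(p(\chi)-p(w))^\top\dot\chi=t\,v^\top Dp(w)\,v+O(t^2).$$
This is non-zero for small $t\ne0$. Hence $p(\chi(t))\in V$, and differentiating gives $Dp\,v\in\operatorname{span}(p,Hv)$ at $w$.

By (8), the operator $K\,Dp$ fixes $Kp$. We have just shown that every vector of the quotient $\mathbb R^d/\mathbb RKp$ is an eigenvector of the induced operator, which must then be scalar. So there are $\lambda\in\mathbb R$ and $\zeta\in\mathbb R^d$, depending on $w$, with
$$Dp=\lambda H+p\,\zeta^\top. \tag{12}$$

Consequently $Dp-Dp^\top=p\zeta^\top-\zeta p^\top$. The form $\varpi=\sum_ip_i\,dw_i$ thus satisfies $\varpi\wedge d\varpi=0$ on a dense set, and hence identically. Its complexification has an isolated zero, of codimension $d\ge3$. Malgrange's theorem gives $\varpi=u\,dQ$, and we normalize $u(0)=1$.

Replace $Q$ by its real part on $\mathbb R^d$, and put $\mu=\operatorname{Re}(1/u)$. Then
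$$\nabla Q=\mu p,\qquad \mu(0)=1,\qquad\nabla^2Q(0)=H(0)\succ0 .$$
By (12), $\nabla^2Q=\mu\lambda H+p\,(\mu\zeta+\nabla\mu)^\top$ on the dense set. Symmetry forces the last term to be a multiple of $pp^\top$. Since $\nabla^2Q$ has full rank near $0$, we have $\mu\lambda\ne0$ there.

Thus $H\in\operatorname{span}(\nabla^2Q,\nabla Q\nabla Q^\top)$ on a dense set near $0$. Lemma 3 gives (5) for $H$, and (11) then gives it for $H'$. This is case (ii). ∎

**Remark.** One sample would not suffice. For any $H$, the metric $H'=H+pp^\top$, defined near $0$, satisfies (9). It therefore has the same curves as $H$.

## B Proof of Theorem 2

With $u=Xr$, the equations $\dot W_1=au^\top$ and $\dot a=W_1u$ give the closed system
$$\dot w=Ku,\qquad\dot K=2(w^\top u)I+uw^\top+wu^\top. \tag{13}$$

*Sufficiency.* In the first case, both networks solve (13) from the same initial value. In the second case, let $V$ be the span of the inputs. The linear space $\{(w,K):w\in V,\ KV\subseteq V\}$ is invariant under (13) and contains both initial values. Both limits then lie in $V$, so both equal the minimum-norm interpolator.

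*Necessity.* Let $K$ now denote the initial kernel matrix. Setting $u=x$ in (13) gives
$$\dot\gamma_x(0)=Kx,\qquad\ddot\gamma_x(0)=3(\beta^\top x)x+\|x\|^2\beta,\qquad\dddot\gamma_x(0)=3(x^\top Kx)x+\|x\|^2Kx .$$
By (4), $K=\kappa K'$. Differentiating (3) twice gives
$$(1-\kappa^2)\,\ddot\gamma_x(0)=\ddot\tau_x(0)\,K'x .$$

If $\beta\ne0$, choose a non-zero $x\perp\beta$. The inner product with $x$ gives $\ddot\tau_x(0)=0$. Hence $(1-\kappa^2)\beta=0$, so $\kappa=1$.

If $\beta=0$, the second derivatives of both curves vanish. Differentiating (3) three times gives $(1-\kappa^2)\,\dddot\gamma_x(0)\in\mathbb RKx$. So either $\kappa=1$, or every $x$ is an eigenvector of $K$. In the latter case $K$ and $K'$ are multiples of $I$. ∎

## C Proof of Theorem 3

### C.1 Removing the First Layer

Consider a full-rank network with $L\ge2$ and $m_1<d$. Call $(W_2,\dots,W_L)$ its *upper network*. Let $v\ne0$ be the predictor of the upper network, and $S\succ0$ its kernel matrix. By (2),
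$$K=\|v\|^2I+W_1^\top SW_1 .$$
Thus $K$ is not a multiple of $I$. Its smallest eigenvalue is $\|v\|^2$, with eigenspace $\ker W_1$.

If two such networks have the same curves, (4) therefore gives
$$\ker W_1=\ker W_1',\qquad\|v\|^2=\kappa\|v'\|^2,\qquad W_1^\top SW_1=\kappa\,W_1'^\top S'W_1' \tag{14}$$
at initialization. Choose orthonormal input coordinates in which $W_1=[A\ \ 0]$ and $W_1'=[A'\ \ 0]$ initially, with $A,A'$ invertible of size $m=m_1$. We regard $\beta$ as a vector in $\mathbb R^m$.

Define the *frozen model* to have predictor $b=A^\top v\in\mathbb R^m$, where $A$ is held fixed and the upper network is trained. Let $F=A^\top SA$ be its initial kernel matrix. Let $D(\xi)$ be the initial time derivative of its kernel matrix when it is driven by the input $\xi$. This is a symmetric matrix, linear in $\xi$.

**Lemma 4.** *In this situation,*
$$F=\kappa F',\qquad D=\kappa^2D',\qquad A'^\top A'=\kappa A^\top A,$$
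*and the two frozen models have the same curves.*

*Proof.* The first identity is part of (14). Put $\Gamma=(A^\top A)^{-1}$ and $\omega=\Gamma\beta$. Then $n=\beta^\top\omega$ is the initial value of $\|v\|^2$.

*Step 1: an independent speed parameter.* Take $x=(\xi,z)$ with $z\ne0$, and let $\epsilon=\|x\|^2$. Along $\gamma_x$ we have $\dot W_1=vx^\top$. Therefore $W_1(t)x=Aq(t)$ and $\gamma_x(t)=(b(t),0)+\psi(t)\,x$, where
$$q(t)=\xi+\epsilon\,\Gamma\!\int_0^tb,\qquad\psi(t)=b(t)^\top\Gamma\!\int_0^tb. \tag{15}$$
The upper weights move as in the frozen model driven by the input $q(t)$. Because $z\ne0$, equation (3) splits into
$$b=b'\circ\tau,\qquad\psi=\psi'\circ\tau. \tag{16}$$

The system (15) makes sense for all $(\xi,\epsilon)\in\mathbb R^m\times\mathbb R$. The Taylor coefficients in $t$ of $b,\psi,b',\psi'$ are polynomials in $(\xi,\epsilon)$. The linear coefficient of $\psi'$ is the constant $n'>0$, so $\tau=(\psi')^{-1}\circ\psi$ also has polynomial coefficients.

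Equation (16) holds on the open set $\epsilon>\|\xi\|^2$. It therefore holds for every $(\xi,\epsilon)$, as an identity of analytic germs in $t$. At $\epsilon=0$ it says that the frozen models have the same curves.

*Step 2: Taylor coefficients.* The velocity $\dot b$ equals the current frozen kernel matrix times $q$. At $t=0$ we have $q=\xi$, $\dot q=\epsilon\omega$ and $\ddot q=\epsilon\Gamma F\xi$. Hence, at $t=0$,
$$\dot b=F\xi,\qquad \ddot b=D(\xi)\xi+\epsilon F\omega,$$
$$\dddot b=\epsilon\big[D(\omega)\xi+2D(\xi)\omega+F\Gamma F\xi\big]+(\text{terms free of }\epsilon),$$
$$\dot\psi=n,\qquad\ddot\psi=3\,\omega^\top\dot b,\qquad\dddot\psi=4\,\omega^\top\ddot b+3\,\dot b^\top\Gamma\dot b .$$

Put $\hat b(t)=b'(\kappa t)$ and $\hat\psi(t)=\psi'(\kappa t)$. These obey the same formulas, with
$$\hat F=\kappa F'=F,\qquad\hat n=\kappa n'=n,\qquad\hat D=\kappa^2D',\qquad\hat\Gamma=\kappa\Gamma',\qquad\hat\omega=\hat\Gamma\beta .$$
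By (16), $b=\hat b\circ\sigma$ and $\psi=\hat\psi\circ\sigma$, where $\sigma=\tau/\kappa$ and $\dot\sigma(0)=1$. All derivatives below are taken at $0$.

*Step 3: second order.* The equation for $\psi$ gives $n\ddot\sigma=3(\omega-\hat\omega)^\top F\xi$, which is free of $\epsilon$. The equation for $b$ is
$$D(\xi)\xi+\epsilon F\omega=\hat D(\xi)\xi+\epsilon F\hat\omega+\ddot\sigma F\xi .$$
Its $\epsilon$-coefficient gives $\omega=\hat\omega$. Hence $\ddot\sigma=0$ and $D(\xi)\xi=\hat D(\xi)\xi$ for all $\xi$.

The trilinear form $\xi_3^\top(D-\hat D)(\xi_1)\,\xi_2$ is then antisymmetric in $(\xi_1,\xi_2)$ and symmetric in $(\xi_2,\xi_3)$. Such a form changes sign under a cyclic permutation, which has order three, so it vanishes. Thus $D=\hat D$.

*Step 4: third order.* The equation for $\psi$ now gives $n\dddot\sigma=3\,\xi^\top F(\Gamma-\hat\Gamma)F\xi$, which is again free of $\epsilon$. The $\epsilon$-coefficient of the equation for $b$ therefore reduces to $F(\Gamma-\hat\Gamma)F\xi=0$. Since $F$ is invertible, $\Gamma=\kappa\Gamma'$, which is the third identity. ∎

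### C.2 Induction on the Depth

We prove by induction on $L$, for all $d\ge1$, that networks as in Theorem 3 with the same curves agree up to rotation.

Suppose one network has depth one. Then both kernel matrices are multiples of $I$, by (4). By Section C.1 both networks have depth one, and $W_1=\beta^\top=W_1'$.

Otherwise Lemma 4 applies. After rotating the first hidden layer of the second network, $A'=\sqrt\kappa\,A$. The frozen models have the same curves, and rescaling an input only rescales time. So the first upper network has the same curves as the second upper network with its predictor multiplied by $\sqrt\kappa$.

Multiplying all the weights of a depth-$k$ network by $c>0$ multiplies its curves by $c^k$ and rescales time by a constant. Take $c=\kappa^{1/(2(L'-1))}$. Then $(W_2,\dots,W_L)$ and $(cW_2',\dots,cW_{L'}')$ have the same curves.

By induction, the depths and widths agree. After rotating the remaining hidden layers, $W_l=cW_l'$ for all $l\ge2$. It follows that $S=c^{2(L-2)}S'$, and so
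$$F=\kappa^{-1}c^{2(L-2)}F'=\kappa^{-1/(L-1)}F' .$$
Since also $F=\kappa F'$, we conclude that $\kappa=c=1$. ∎

## D Proof of Theorem 4

**Lemma 5.** *For almost every $(W,a)\in\mathbb R^{m\times m}\times\mathbb R^m$, there are exactly two depth-two networks with invertible first layer, up to rotation, that have the same predictor and kernel matrix as $(W,a)$.*

*Proof.* Put $G=W^\top W$ and $v=W^\top a$. Such a network has $W'^\top W'=G+\lambda I\succ0$ and $a'=W'^{-\top}v$, so $\lambda$ determines it up to rotation. The remaining condition is $\|a'\|^2=\|a\|^2-\lambda$. It reads $\varphi(\lambda)=\varphi(0)$, where
$$\varphi(\lambda)=\lambda+v^\top(G+\lambda I)^{-1}v,\qquad\lambda>-\lambda_{\min}(G).$$
Almost everywhere, $v$ is not orthogonal to the bottom eigenspace of $G$, and $\|G^{-1}v\|\ne1$. Then $\varphi$ is strictly convex, tends to infinity at both ends, and has non-zero slope at $0$. It takes the value $\varphi(0)$ exactly twice. ∎

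Apply Lemma 5 to the last two layers. By Lemma 1, both resulting networks have the bias of the given one. We must show that every full-rank network of this architecture with the same curves is one of these two.

### D.1 What Lemma 4 Provides

Use the notation of Appendix C. Put $P_1=A$ and $P_l=W_lP_{l-1}$. Let $n_L=1$, and for $1\le l\le L-1$ define
$$G_l=P_l^\top P_l,\quad\omega_l=G_l^{-1}\beta,\quad n_l=\beta^\top\omega_l,\quad K_l=\sum_{j=l}^{L-1}n_{j+1}G_j,\quad c_l=K_l\omega_l .$$
The layers above $l$ have predictor $P_l\omega_l$, of squared norm $n_l$, and kernel matrix $P_l^{-\top}K_lP_l^{-1}$. In particular, $F=K_1$. Note also that $c_{L-1}=\beta$.

Drive the frozen model with the input $\xi$. For $2\le l\le L-1$ we have $\dot W_l=P_l\omega_l(P_{l-1}\xi)^\top$ and $\dot n_l=2c_l^\top\xi$. Consequently $\dot P_j=\sum_{l=2}^jP_j\omega_l\,\xi^\top G_{l-1}$. Differentiating $K_1$ gives
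$$D(\xi)=\sum_{l=2}^{L-1}\Big[2(c_l^\top\xi)G_{l-1}+c_l\,\xi^\top G_{l-1}+G_{l-1}\xi\,c_l^\top\Big].$$

Define
$$M(\xi)=\sum_{l=2}^{L-1}(c_l^\top\xi)\,G_{l-1}.$$
View $D$ and $M$ as trilinear forms, and let $\Sigma$ denote the sum over cyclic permutations of the arguments. Then $D=M+\Sigma M$, so $M=D-\frac14\Sigma D$.

For a second network with the same curves, put $\hat G_l=\kappa^{L-l}G_l'$. Define the other hatted quantities from $(\hat G_l)$ and $\beta$ by the formulas above. Then $\hat K_1=\kappa K_1'$ and $\hat M=\kappa^2M'$. Lemma 4 gives
$$\hat K_1=K_1,\qquad\hat M=M,\qquad\hat G_1=\kappa^LG_1. \tag{17}$$

### D.2 Genericity

Fix the coordinates on the row space of $W_1$ by applying Gram–Schmidt to its rows. The map from full-rank weights to $(G_1,\dots,G_{L-1},\beta)$ is then a submersion, so we may discard null sets of such tuples.

Let $\mathcal S=\operatorname{span}(G_1,\dots,G_{L-2})$. We claim that the following two properties hold almost everywhere.

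**(G1)** The matrices $G_1,\dots,G_{L-1}$ are linearly independent. So are the vectors $\beta$ and $G_i\omega_j$, taken over $1\le i\le L-1$ and $2\le j\le L-2$ with $i\ne j$.

**(G2)** Suppose that $B\in\mathcal S$ is invertible, $C\in G_{L-1}+\mathcal S$, and
$$CB^{-1}\beta=a_0\beta+\sum_{j=2}^{L-2}a_jc_j. \tag{18}$$
Then $B^{-1}\beta=\sum_{j=2}^{L-2}a_j\omega_j$.

Failure of (G1) is an algebraic condition, so one example suffices. Take $\beta=(1,\dots,1)^\top$ and $G_i=\operatorname{diag}(t_1^{2^i},\dots,t_m^{2^i})$, with distinct $t_k>0$. The exponents $0$ and $2^i-2^j$ are distinct, and there are fewer than $L^2\le m$ of them. Independence of the vectors, and likewise of the matrices, follows from the non-vanishing of generalized Vandermonde determinants.

For (G2), fix $G_1,\dots,G_{L-2}$ and $\beta$. The vector $c_j-G_{L-1}\omega_j$ depends on $G_{L-1}$ only through the scalar $n_{L-1}$, which we treat as a free parameter. Equation (18) then takes the form
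$$G_{L-1}\,e=\tilde e,\qquad e=B^{-1}\beta-\sum_{j=2}^{L-2}a_j\omega_j .$$
Here $e$ and $\tilde e$ are rational functions of $3(L-2)+1$ parameters: the coordinates of $B$, those of $C$, the coefficients in (18), and $n_{L-1}$.

For each parameter value with $e\ne0$, this equation imposes $m$ independent affine conditions on the symmetric matrix $G_{L-1}$. Since $m\ge L^2>3L-5$, the matrices $G_{L-1}$ that violate (G2) lie in a semialgebraic set of positive codimension. Fubini's theorem completes the claim.

### D.3 Identifying the Layers

By (G1), the vectors $c_2,\dots,c_{L-1}$ are independent, so $M$ has range $\mathcal S$. By (17), the matrices $\hat G_1,\dots,\hat G_{L-2}$ form a basis of $\mathcal S$, and each of $\hat c_2,\dots,\hat c_{L-1}$ lies in $\operatorname{span}(c_2,\dots,c_{L-1})$. Also,
$$\hat K_l=K_1-\sum_{i<l}\hat n_{i+1}\hat G_i\in G_{L-1}+\mathcal S .$$

Fix $2\le l\le L-2$. Equation (18) holds with $B=\hat G_l=\sum_ib_iG_i$ and $C=\hat K_l$. By (G2),
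$$\beta=\sum_{i=1}^{L-2}\sum_{j=2}^{L-2}b_ia_j\,G_i\omega_j .$$
By (G1), $b_ia_j=0$ for $i\ne j$, and $\sum_jb_ja_j=1$. So only one index $j=j(l)$ contributes, and
$$\hat G_l=\mu_lG_j,\qquad a_j=1/\mu_l$$
for some $\mu_l>0$. Set $j(1)=1$ and $\mu_1=\kappa^L$, in accordance with (17). The map $l\mapsto j(l)$ is injective, because the $\hat G_l$ form a basis.

Equation (18) now says that $(K_j-\hat K_l)\,\omega_j\in\mathbb R\beta$. Since $K_j-\hat K_l\in\mathcal S$, property (G1) makes this matrix a multiple of $G_j$. On the other hand,
$$K_j-\hat K_l=\sum_{i<l}\hat n_{i+1}\mu_i\,G_{j(i)}-\sum_{i<j}n_{i+1}G_i ,$$
and neither sum contains $G_j$. The two sums are therefore equal.

All their coefficients are positive, so counting terms gives $j(l)=l$ for every $l$. Comparing coefficients gives $\hat n_l\,\mu_{l-1}=n_l$. Since $\hat n_l=n_l/\mu_l$, we get $\mu_l=\mu_{l-1}$. Hence
$$\hat G_l=\kappa^LG_l\qquad(1\le l\le L-2).$$
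For $L=3$ this is already part of (17).

The coefficient of $G_{L-2}$ in $M=\hat M$ now gives $c_{L-1}=\kappa^L\hat c_{L-1}$. Both $c_{L-1}$ and $\hat c_{L-1}$ equal $\beta$, so $\kappa=1$. Thus $G_l'=G_l$ for $l\le L-2$, and after a rotation the first $L-2$ layers of the two networks coincide.

By (17) we also have $K_{L-2}'=K_{L-2}$. The last two layers of the two networks therefore have the same predictor, $P_{L-2}^{-\top}\beta$, and the same kernel matrix, $P_{L-2}^{-\top}K_{L-2}P_{L-2}^{-1}$. Lemma 5 leaves exactly the two possibilities in the statement. ∎
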